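\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption $(\mathcal{H})$}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Quadratic mean field games on manifolds of bounded geometry through Gibbs densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Bertucci and Rakotomalala for second order mean field games with quadratic Hamiltonian on a connected manifold of bounded geometry. As in their work, the couplings are bounded and Wasserstein-Lipschitz with values in H\"older spaces. The equilibrium is obtained as a fixed point of an explicit map on bounded densities with respect to Wiener measure, which is continuous by dominated convergence. Linear Schauder theory is then applied once, to recover the value function. The proof uses no maximum principle, no gradient estimate and no well-posedness theory for the Fokker-Planck equation, and it needs only a first moment of the initial distribution.
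\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we give a short proof of the existence of solutions to the mean field game (MFG) system
\begin{equation}
\label{eq:MFG}\tag{MFG}
\begin{cases}
-\partial_t v-\Delta_g v+\frac12|\nabla v|_g^2=F(m_t) & \text{on } [0,T]\times M,\\
\partial_t m-\operatorname{div}_g(m\nabla v)-\Delta_g m=0 & \text{on } [0,T]\times M,\\
m_{t=0}=m_0,\quad v(T,\cdot)=G(m_T),
\end{cases}
\end{equation}
where $(M,g)$ is a connected, possibly non-compact, manifold of bounded geometry. The couplings $F$ and $G$ are bounded Lipschitz maps from the $1$-Wasserstein space to little H\"older spaces of orders $\alpha$ and $2+\alpha$. The first equation is solved in the classical sense and the second in the weak sense. This is the main theorem of Bertucci and Rakotomalala \cite[Section 3.5]{BR24}. We obtain their full conclusion, assuming a first moment of $m_0$ where they assume a second.

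Systems of this kind go back to Lasry and Lions \cite{LL07}. In \cite{BR24} they describe a large geometric graph whose nodes choose their connections by moving on $M$. The existence proof given there adapts the usual Euclidean scheme, presented for instance by Cardaliaguet \cite{Car13}: freeze a flow of measures, solve the first equation, solve the second with drift $-\nabla v$, and look for a fixed point. The drift is then inside the loop, so it has to be bounded and shown to depend continuously on the flow. For this purpose, Bertucci and Rakotomalala prove a maximum principle by means of a regularized distance, and a gradient bound by means of Bochner's formula. They solve the Fokker-Planck equation through a stochastic differential equation with drift on the frame bundle, and prove uniqueness for it by duality. They conclude with a compactness lemma for flows and a stability argument for both equations.

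We avoid these steps by keeping the drift out of the loop. When the Hamiltonian is quadratic, the law of the optimal trajectory against a flow $(m_t)$ has an explicit density with respect to the law of Brownian motion $X$, namely
\begin{equation}
\label{eq:gibbs}
\frac{e^{-S}}{\dE[e^{-S}\mid X_0]},\qquad S=\frac12\int_0^T F(m_t)(X_t)\dd t+\frac12G(m_T)(X_T).
\end{equation}
This formula contains no derivative, and it is bounded independently of the flow. Densities with a common bound form a weak-$*$ compact set, whether or not $M$ is compact, and a fixed point follows. Only then do we solve a partial differential equation, which is linear. For this we quote Amann's linear Schauder theorem \cite{Ama17}, which is an external input of \cite{BR24} as well. Apart from the description of H\"older spaces in charts, everything else we quote is textbook material, and no result proved in \cite{BR24} is used.

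The ingredients are known. The Cole-Hopf transform is used in \cite{BR24}, and earlier for quadratic MFG by Gu\'eant \cite{Gue12}, among others. Formula \eqref{eq:gibbs} and the identification of the corresponding drift are Doob's $h$-transform, whose role in stochastic control was developed by Fleming \cite{Fle78} and Dai Pra \cite{Dai91}. In $\mathbb R^d$, Benamou, Carlier, Di Marino and Nenna \cite{BCDN19} recast \emph{potential} quadratic MFG as entropy minimization on path space, and Ren, Tan, Touzi and Yang \cite{RTTY22} took an entropic approach to the planning problem. The closest existence argument that we know is due to Carmona and Lacker \cite{CL15}, who take a fixed point in a weakly compact set of densities on Euclidean path space. They assume a compact set of controls and rely on the stability of backward stochastic differential equations. Horst and Sato \cite{HS26} treat unbounded controls by means of quadratic backward equations. Finally, a fixed point of \eqref{eq:gibbs} is a path space analogue of the logit equilibrium of McKelvey and Palfrey \cite{MP95}. Our contribution is to combine weak compactness of densities with the explicit formula \eqref{eq:gibbs}, so that no stability theory is needed, and so that the geometry enters the fixed point argument only through one estimate on Brownian motion without drift.

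In Section 2, we fix the setting and prove that estimate. In Section 3, we construct the fixed point and check that it solves \eqref{eq:MFG}.

\section{Setting and linear tools}

In this section, we recall the function spaces and the linear result that we quote. We then bound the displacement of Brownian motion, and specify the meaning of the Fokker-Planck equation. Throughout, $J=[0,T]$ and $\alpha\in(0,1)$.

\subsection{Bounded geometry}

\begin{definition}
A Riemannian manifold without boundary has \emph{bounded geometry} if it is complete, its injectivity radius is positive, and its curvature tensor is bounded together with each of its covariant derivatives.
\end{definition}

From now on $(M,g)$ is connected and has bounded geometry, $d$ is its distance, and $x_0\in M$ is a base point. We fix $\rho>0$ so small that $2\rho$ is less than the injectivity radius and that, in normal coordinates on $B(x,2\rho)$, the coefficients $g_{ij}$, $g^{ij}$ and each of their derivatives are bounded independently of $x$; see \cite[Appendix 1]{Shu92}. In these coordinates $d(x,\cdot)^2$ is the squared Euclidean norm. It is therefore smooth, and there is $c>0$ such that
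\begin{equation}
\label{eq:lap}
\Delta_g\, d(x,\cdot)^2\le c\quad\text{on } B(x,2\rho),\quad\text{for every } x\in M.
\end{equation}

\subsection{H\"older spaces and a linear parabolic equation}

We use the same little H\"older spaces as \cite{BR24}. A function belongs to $C_b^{k+\alpha}(M)$ when, in the normal charts of radius $\rho$, its derivatives up to order $k$ are bounded and those of order $k$ have increments $o(|y-y'|^\alpha)$, uniformly over points and charts. For the equivalence between descriptions by charts and by interpolation, see Shao and Simonett \cite[Section 2.2]{SS14}. For $s\in\{\alpha,2+\alpha\}$, the parabolic space is
\[
C_b^{(s/2,s)}(J\times M)=C\big(J,C_b^{s}(M)\big)\cap c^{s/2}\big(J,C_b(M)\big),
\]
where $c^{s/2}$ denotes little H\"older regularity in time. By the chain rule, if $u$ belongs to one of these spaces and $\theta$ is smooth near the closure of the range of $u$, then $\theta\circ u$ belongs to the same space. We write $C_b^{1,2}(J\times M)$ for the functions $\varphi$ such that $\varphi,\partial_t\varphi,\nabla\varphi,\nabla^2\varphi$ are bounded and continuous. This space is an algebra and contains $C_b^{(1+\alpha/2,2+\alpha)}(J\times M)$.

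\begin{proposition}[{Amann \cite[Theorem 1.23]{Ama17}}]
\label{prop:linear}
For $a\in C_b^{(\alpha/2,\alpha)}(J\times M)$ and $h\in C_b^{2+\alpha}(M)$, there exists $w\in C_b^{(1+\alpha/2,2+\alpha)}(J\times M)$ such that
\[
\partial_t w+\Delta_g w-aw=0\ \text{ on } J\times M,\qquad w(T,\cdot)=h.
\]
\end{proposition}

This is the existence part of Amann's theorem for the scalar operator $-\Delta_g+a$, with time reversed. We need neither the uniqueness nor the norm estimate that come with it. Some result of this type is unavoidable: when $F$ and $G$ do not depend on the measure, the first equation of \eqref{eq:MFG} is already such a linear problem for $e^{-v/2}$.

\subsection{Brownian motion}

Let $(X_t,\Prob_x)$ be the diffusion generated by $\Delta_g$ and started at $x$. It exists on any Riemannian manifold up to an explosion time $\zeta$, it has continuous paths and the strong Markov property, and it satisfies It\^o's formula \cite[Chapters 1 and 3]{Hsu02}. The following estimate is of a standard kind, and we prove it directly.

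\begin{lemma}
\label{lem:BM}
The process $X$ does not explode, and there is $C_1=C_1(M,g,T)$ such that
\[
\dE_x\, d(X_s,X_t)\le C_1\sqrt{t-s}\qquad\text{for all } x\in M,\ 0\le s\le t\le T.
\]
\end{lemma}

\begin{proof}
Put $d(\cdot,X_t)=+\infty$ for $t\ge\zeta$. Under $\Prob_x$, let $\tau$ be the exit time from $B(x,\rho)$. This ball is relatively compact, so the process cannot explode before reaching its boundary. It\^o's formula and \eqref{eq:lap} give $\dE_x\, d(x,X_{t\wedge\tau})^2\le ct$, whence
\[
\dE_x\, d(x,X_{t\wedge\tau})\le\sqrt{ct},\qquad \Prob_x(\tau\le t)\le ct/\rho^2 .
\]
For $R>0$, let $u_R(t)=\sup_{x\in M,\,s\le t}\dE_x[d(x,X_s)\wedge R]$, which is finite. Since
\[
d(x,X_s)\wedge R\le d(x,X_{s\wedge\tau})+\mathbf 1_{\{\tau\le s\}}\big(d(X_\tau,X_s)\wedge R\big),
\]
the strong Markov property at $\tau$ yields
\[
u_R(t)\le\sqrt{ct}+\frac{ct}{\rho^2}\,u_R(t).
\]
Thus $u_R(t)\le2\sqrt{ct}$ for $t\le t_0:=\rho^2/(2c)$. Letting $R\to\infty$, we get $\dE_x\, d(x,X_t)\le2\sqrt{ct}$ for all $x$ and all $t\le t_0$. In particular $\Prob_x(\zeta\le t_0)=0$ for every $x$, so $\zeta=\infty$ almost surely by the Markov property. Cutting $[s,t]$ into $k=\lceil T/t_0\rceil$ equal intervals and using the Markov property on each gives the estimate, with $C_1=2\sqrt{ck}$.
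\end{proof}

We may therefore regard $\Prob_x$ as a measure on the Polish space $\Omega=C(J,M)$, with coordinate process $X$. Let $a$ be bounded and continuous on $J\times M$, and set $D_t=\exp(-\int_0^ta(s,X_s)\dd s)$. For every $\psi\in C_b^{1,2}(J\times M)$, the process
\begin{equation}
\label{eq:ito}
D_t\,\psi(t,X_t)-\int_0^tD_s\,(\partial_t\psi+\Delta_g\psi-a\psi)(s,X_s)\dd s
\end{equation}
is a martingale under each $\Prob_x$. Indeed, it is a local martingale by It\^o's formula, and it is bounded.

\subsection{Weak flow solutions}

Let $\cP_1(M)$ be the set of probability measures with finite first moment, equipped with the Wasserstein distance $\cW_1$. Recall that $\cW_1(\mu_n,\mu)\to0$ if and only if $\int f\dd\mu_n\to\int f\dd\mu$ for every continuous $f$ of linear growth, that is, with $|f|\le C(1+d(x_0,\cdot))$ for some $C$ \cite[Definition 6.8 and Theorem 6.9]{Vil09}.

\begin{definition}
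Given $v\in C_b^{1,2}(J\times M)$, a flow $m\in C(J,\cP_1(M))$ is a \emph{weak flow solution} of the Fokker-Planck equation in \eqref{eq:MFG} if, for all $\varphi\in C_b^{1,2}(J\times M)$ and $t\in J$,
\begin{equation}
\label{eq:weak}
\int_M\varphi(t,\cdot)\dd m_t-\int_M\varphi(0,\cdot)\dd m_0=\int_0^t\!\!\int_M\big(\partial_t\varphi+\Delta_g\varphi-\langle\nabla v,\nabla\varphi\rangle_g\big)\dd m_s\dd s .
\end{equation}
\end{definition}

\begin{remark}
In \cite{BR24} this notion is written for a general drift and the operator $\frac12\Delta_g$, whereas the system in the existence theorem is \eqref{eq:MFG}, with $\Delta_g$ in both equations. We use the coefficient of the system.
\end{remark}

\section{Existence for the system with quadratic Hamiltonian}

In this section, we first find the equilibrium as a density on $\Omega$, and then read off the solution of \eqref{eq:MFG}. We work under the following hypothesis.

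\begin{assumption}
We have $m_0\in\cP_1(M)$, $F:\cP_1(M)\to C_b^\alpha(M)$ and $G:\cP_1(M)\to C_b^{2+\alpha}(M)$, and there is $C_0>0$ such that, for all $\mu,\nu\in\cP_1(M)$,
\begin{align*}
\|F(\mu)\|_{C_b^{\alpha}}&\le C_0, & \|F(\mu)-F(\nu)\|_{C_b^{\alpha}}&\le C_0\,\cW_1(\mu,\nu),\\
\|G(\mu)\|_{C_b^{2+\alpha}}&\le C_0, & \|G(\mu)-G(\nu)\|_{C_b^{2+\alpha}}&\le C_0\,\cW_1(\mu,\nu).
\end{align*}
\end{assumption}

This is the hypothesis $\mathcal H_{MFG}$ of \cite{BR24}, with $m_0\in\cP_2(M)$ relaxed to $m_0\in\cP_1(M)$. As usual, the H\"older norms are normalized to dominate the supremum norm.

\subsection{A fixed point among bounded densities}

Let $\Prob=\int_M\Prob_x\,m_0(\mathrm dx)$, with expectation $\dE$, and set
\[
\Lambda=e^{C_0(T+1)},\qquad \cK=\{Z\in L^\infty(\Prob):\ 0\le Z\le\Lambda,\ \dE Z=1\}.
\]
For $Z\in\cK$, let $m^Z_t$ be the law of $X_t$ under $Z\Prob$, so that $\int f\dd m_t^Z=\dE[Zf(X_t)]$. Since $m_0\in\cP_1(M)$, Lemma \ref{lem:BM} shows that $d(x_0,X_t)\in L^1(\Prob)$. Hence $m_t^Z\in\cP_1(M)$, and the coupling $(X_s,X_t)$ gives
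\begin{equation}
\label{eq:holder}
\cW_1(m^Z_s,m^Z_t)\le\dE[Z\,d(X_s,X_t)]\le\Lambda C_1\sqrt{|t-s|}.
\end{equation}
In particular $(t,x)\mapsto F(m_t^Z)(x)$ is bounded and continuous, and we can define on every path
\[
S^Z=\frac12\int_0^TF(m_t^Z)(X_t)\dd t+\frac12G(m_T^Z)(X_T),\qquad
\Phi(Z)=\frac{e^{-S^Z}}{\dE_{X_0}[e^{-S^Z}]}.
\]

\begin{proposition}
\label{prop:fixed}
Under $(\mathcal H)$, there exists $Z\in\cK$ such that $\Phi(Z)=Z$.
\end{proposition}

\begin{proof}
Give $L^\infty(\Prob)=L^1(\Prob)^*$ its weak-$*$ topology. The set $\cK$ contains $1$ and is convex, bounded and weak-$*$ closed. It is compact by the Banach-Alaoglu theorem, and metrizable because $L^1(\Prob)$ is separable. As $|S^Z|\le\frac12C_0(T+1)$, we have
\begin{equation}
\label{eq:bounds}
\Lambda^{-1}\le\Phi(Z)\le\Lambda,\qquad \dE[\Phi(Z)\mid X_0]=1,
\end{equation}
so $\Phi$ maps $\cK$ into itself.

Let $Z_n\to Z$ in $\cK$ and $t\in J$. If $f$ is continuous and of linear growth, then $f(X_t)\in L^1(\Prob)$, so $\dE[Z_nf(X_t)]\to\dE[Zf(X_t)]$. This says that $\cW_1(m_t^{Z_n},m_t^Z)\to0$. By $(\mathcal H)$ and dominated convergence in $t$,
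\[
\varepsilon_n:=\int_0^T\|F(m_t^{Z_n})-F(m_t^Z)\|_\infty\dd t+\|G(m_T^{Z_n})-G(m_T^Z)\|_\infty\longrightarrow0 .
\]
Since $|S^{Z_n}-S^Z|\le\varepsilon_n/2$ on $\Omega$, we get $e^{-\varepsilon_n}\Phi(Z)\le\Phi(Z_n)\le e^{\varepsilon_n}\Phi(Z)$. Thus $\Phi(Z_n)\to\Phi(Z)$ uniformly, and $\Phi$ is continuous on $\cK$. By the Schauder-Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.
\end{proof}

\subsection{From the fixed point to the mean field game system}

It remains to check that this density produces a solution.

\begin{theorem}
\label{thm:main}
Let $(M,g)$ be a connected manifold of bounded geometry, and assume $(\mathcal H)$. Then \eqref{eq:MFG} has a solution
\[
(v,m)\in C_b^{(1+\alpha/2,2+\alpha)}(J\times M)\times C(J,\cP_1(M)),
\]
in which $v$ solves the Hamilton-Jacobi-Bellman equation classically and $m$ is a weak flow solution of the Fokker-Planck equation.
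\end{theorem}

\begin{proof}
Take $Z$ from Proposition \ref{prop:fixed} and put $m_t=m_t^Z$. This flow belongs to $C(J,\cP_1(M))$ by \eqref{eq:holder}, and it starts from the prescribed $m_0$ by \eqref{eq:bounds}. Set
\[
a(t,\cdot)=\tfrac12F(m_t),\qquad h=e^{-G(m_T)/2},\qquad L=\partial_t+\Delta_g-a .
\]

\emph{The Hamilton-Jacobi-Bellman equation.} By $(\mathcal H)$ and \eqref{eq:holder}, the map $t\mapsto a(t,\cdot)$ is $\frac12$-H\"older with values in $C_b^\alpha(M)$. As $\frac12>\frac\alpha2$, this gives $a\in C_b^{(\alpha/2,\alpha)}(J\times M)$. Also $h\in C_b^{2+\alpha}(M)$. Proposition \ref{prop:linear} provides $w\in C_b^{(1+\alpha/2,2+\alpha)}(J\times M)$ with $Lw=0$ and $w(T,\cdot)=h$. Taking expectations in \eqref{eq:ito}, applied to $w(t+\cdot,\cdot)$ and $a(t+\cdot,\cdot)$ on $[0,T-t]$, we obtain the Feynman-Kac formula
\begin{equation}
\label{eq:FK}
w(t,x)=\dE_x\Big[e^{-\int_0^{T-t}a(t+s,X_s)\dd s}\,h(X_{T-t})\Big]\ge\Lambda^{-1/2}.
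\end{equation}
Hence $v=-2\log w$ belongs to $C_b^{(1+\alpha/2,2+\alpha)}(J\times M)$. It satisfies $v(T,\cdot)=G(m_T)$ and
\[
-\partial_tv-\Delta_gv+\tfrac12|\nabla v|_g^2-F(m_t)=\frac{2\,Lw}{w}=0 .
\]

\emph{The Fokker-Planck equation.} The process \eqref{eq:ito} is a $\Prob$-martingale, and remains one after multiplication by the bounded factor $1/w(0,X_0)$. Taking $\psi=w$, we find that
\[
N_t=\frac{D_t\,w(t,X_t)}{w(0,X_0)}
\]
is a $\Prob$-martingale. We have $D_T\,h(X_T)=e^{-S^Z}$, and $w(0,x)=\dE_x[e^{-S^Z}]$ by \eqref{eq:FK}. Thus $N_T=\Phi(Z)=Z$, and for every bounded Borel function $f$,
\begin{equation}
\label{eq:marginal}
\int_Mf\dd m_t=\dE[N_Tf(X_t)]=\dE[N_tf(X_t)].
\end{equation}
Now let $\varphi\in C_b^{1,2}(J\times M)$. From $Lw=0$ and $2\nabla w=-w\nabla v$, we get
\[
L(w\varphi)=w\,\big(\partial_t\varphi+\Delta_g\varphi-\langle\nabla v,\nabla\varphi\rangle_g\big).
\]
Take $\psi=w\varphi$ in \eqref{eq:ito}, divide by $w(0,X_0)$ and take expectations:
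\[
\dE[N_t\,\varphi(t,X_t)]-\dE[\varphi(0,X_0)]=\int_0^t\dE\Big[N_s\,\big(\partial_t\varphi+\Delta_g\varphi-\langle\nabla v,\nabla\varphi\rangle_g\big)(s,X_s)\Big]\dd s .
\]
By \eqref{eq:marginal}, this is \eqref{eq:weak}.
\end{proof}

\begin{remark}
Uniqueness under monotonicity is a separate statement of \cite{BR24}. It follows from the argument of Lasry and Lions \cite{LL07}, which we recall for completeness. Let $(v^1,m^1)$ and $(v^2,m^2)$ be two solutions as in Theorem \ref{thm:main}, and put $\bar v=v^1-v^2$ and $\bar m=m^1-m^2$. Using $\bar v$ in \eqref{eq:weak} for both flows and subtracting gives
\begin{multline*}
\int_M\big(G(m^1_T)-G(m^2_T)\big)\dd\bar m_T+\int_0^T\!\!\int_M\big(F(m^1_t)-F(m^2_t)\big)\dd\bar m_t\dd t\\
=-\frac12\int_0^T\!\!\int_M|\nabla\bar v|_g^2\dd(m^1_t+m^2_t)\dd t\le0 .
\end{multline*}
Suppose that $\int(G(\mu)-G(\nu))\dd(\mu-\nu)\ge0$ and $\int(F(\mu)-F(\nu))\dd(\mu-\nu)>0$ whenever $\mu\ne\nu$. Then $m^1_t=m^2_t$ for almost every $t$, hence for every $t$ by continuity. Both $e^{-v^1/2}$ and $e^{-v^2/2}$ are then given by \eqref{eq:FK}, so $v^1=v^2$.
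\end{remark}

The construction also compares the equilibrium with the heat flow: if $p_t$ is the law of $X_t$ under $\Prob$, then \eqref{eq:bounds} gives $\Lambda^{-1}p_t\le m_t\le\Lambda p_t$, with a constant that does not depend on the geometry. On the other hand, formula \eqref{eq:gibbs} is specific to the quadratic Hamiltonian. The maximum principle and the Fokker-Planck theory of \cite{BR24}, which we have bypassed rather than reproved, remain relevant for other Hamiltonians.

\end{document}
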